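# A FLOW-FREE PROOF OF THE 7-APPROXIMATION FOR DISTRIBUTED FAIR k-CENTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fair $k$-center, each group of input points may supply only a limited number of centers. Anonymous (2027) showed that when the input is spread over several workers, one round of communication with at most $km$ points per worker gives a 7-approximation, where $m$ is the number of groups. That proof extracts a separated set, builds a flow network, shows that a flow test is complete and sound, and calls an integral maximum-flow algorithm. We prove the same theorem, with the same time, space and communication bounds, from two short lemmas and no external result. The coordinator runs a single loop, taken from auction algorithms, in which an uncovered point takes the least-used seat that admits it. The quotas hold by construction, the radius bound follows from the stopping rule, and one inequality shows that the loop stops within $k^2$ iterations.

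## 1 INTRODUCTION

A summary of a dataset should lie close to every record without drawing too heavily on any one group. *Data-summarization fair $k$-center* (Kleindessner et al., 2019) models both demands. The $n$ points of a metric space are divided into groups $G_1,\dots,G_m$. One chooses at most $k_j$ centers from $G_j$ so as to minimize the covering radius.

In the coordinator-based massively parallel computation (MPC) model, each of $\ell$ workers holds part of the data and sends a single subset to a coordinator. The main theorem of Anonymous (2027, Theorem 1) gives factor 7 in this model when the coordinator knows the optimal radius $r^*$.

The proof there first uses the optimal solution to show that a good assignment of representatives to groups exists. It then uses flow theory to find one. We use the optimal solution directly to bound the number of steps of a simple loop, so that one argument gives both existence and efficiency.

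### 1.1 Related Work

**Centralized fair center selection.** Farthest-first traversal and its analysis are due to Gonzalez (1985). Under group constraints, factor 3 is obtained by assigning well-separated points to nearby centers. Chen et al. (2016) do this by matroid intersection, and Jones et al. (2020) and Gadekar et al. (2025) by bipartite matching. Like them, we use the fact that separated points lie in different optimal clusters. Our seats are the usual copies of a group, one per unit of quota, as in Gadekar et al. (2025).

**Streaming and distributed fair center selection.** Chiplunkar et al. (2020) give a distributed $(17+\varepsilon)$-approximation based on matching. Guo et al. (2026) summarize each group of a stream separately and use the estimate $r^*+2r^*=3r^*$ that appears below. Lin et al. (2026) combine such summaries with a separated set and a maximum flow for Euclidean streams. The closest work is Anonymous (2027), whose proof is the only earlier one we know for the distributed factor 7. We keep its worker algorithm, its covering lemma (reproved here) and its decomposition $7=2+2+3$.

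**Auction algorithms.** Taking a cheapest object, evicting its holder and raising its price is the auction method of Demange et al. (1986) and Bertsekas (1988). Khosla & Anand (2016) use a similar rule for cuckoo hashing. Summing prices against an optimal assignment is the standard analysis of auctions. Neither the rule nor the summation is new. Our observation is that the optimal clustering supplies this assignment for whichever points are currently seated, so no graph has to be set up or analysed.

### 1.2 Contributions

- **A self-contained proof.** One termination lemma replaces the flow network, its completeness and soundness lemmas, flow integrality, and the correctness and running time of a maximum-flow algorithm. We also do not need the lemma that the summary contains a solution of radius $3r^*$. The simplification lies entirely in the coordinator stage.
- **Full strength.** Theorem 1 has every bound of the original theorem. Corollary 1 recovers the guarantee for the original flow-based coordinator, whichever separated set and integral maximum flow it chooses.

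These comparisons refer to Section 3 of Anonymous (2027). Its appendices were not available to us.

## 2 PRELIMINARIES

Let $(P,d)$ be a metric space with $n\ge1$ points. Write $[q]=\{1,\dots,q\}$ and $d(p,A)=\min_{a\in A}d(p,a)$, with $d(p,\emptyset)=\infty$. A distance evaluation takes constant time.

**Definition 1 (Fair $k$-center).** The input is a partition of $P$ into groups $G_1,\dots,G_m$ and nonnegative integers $k_1,\dots,k_m$ with sum $k$. A set $C\subseteq P$ is *feasible* if $|C\cap G_j|\le k_j$ for all $j$. Its cost is $\mathrm{cost}(C)=\max_{p\in P}d(p,C)$.

Fix a feasible set $C^*$ of minimum cost $r^*$, and assume $r^*<\infty$. Call a set *separated* if its points are pairwise more than $2r^*$ apart.

**Definition 2 (One-round model).** The set $P$ is split into $P_1,\dots,P_\ell$. Worker $i$ sees only $P_i$ and its group labels, and sends one labeled subset of $P_i$ to the coordinator. The coordinator chooses centers among the points it receives.

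**Definition 3 (Seats and homes).** There are $k$ *seats*, of which $k_j$ have type $j$. Let $g(s)$ be the type of seat $s$. Since $C^*$ is feasible, we can give each center in $C^*\cap G_j$ its own seat of type $j$. The *home* $h(p)$ of a point $p$ is the seat of a fixed optimal center nearest to $p$.

Homes appear only in the analysis. Two points with the same home are within $r^*$ of the same center, so

$$\text{the points of a separated set have distinct homes.}\tag{1}$$

## 3 A 7-APPROXIMATION IN GENERAL METRICS

The workers' stage and the coordinator's stage each need one lemma. The proofs are in Appendix A.

### 3.1 Local computation

**Key idea.** By (1), no separated set has more than $k$ points. Hence $k$ farthest-first steps cover any subset of $P$ within $2r^*$, even though the worker does not know $r^*$.

> **Algorithm 1: Worker $i$** (Anonymous, 2027)
>
> 1. For each $j\in[m]$, start from $\Gamma_{i,j}=\emptyset$ and repeat $\min\{k,|P_i\cap G_j|\}$ times: add to $\Gamma_{i,j}$ a point of $P_i\cap G_j$ farthest from $\Gamma_{i,j}$.
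> 2. Send $\bigcup_j\Gamma_{i,j}$.

Let $\Phi$ be the set of all transmitted points, and let $\Phi_j=\Phi\cap G_j$.

**Lemma 1 (Covering).** *Every $p\in G_j$ satisfies $d(p,\Phi_j)\le 2r^*$.*

### 3.2 Coordinator computation

Say that seat $s$ *admits* a point $u$ if $d(u,\Phi_{g(s)})\le 3r^*$. Each seat $s$ has at most one occupant $a_s$, and a counter $N(s)$ records how often it has been taken. Let $A$ denote the current set of occupants.

> **Algorithm 2: Coordinator**
>
> 1. Start with all seats empty and all counters zero.
> 2. While some $u\in\Phi$ has $d(u,A)>2r^*$: among the seats that admit $u$, choose a seat $s$ with least $N(s)$. Put $u$ in $s$, evicting any occupant, and add 1 to $N(s)$.
> 3. For each occupied seat $s$, output a point of $\Phi_{g(s)}$ nearest to $a_s$.

**Key idea.** A point can always take its home, so the counter of its seat exceeds that of its home by at most one. The occupants' homes therefore account for almost all of the total count, and little is left for the home of an uncovered point.

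**Lemma 2 (Termination).** *However the choices in Algorithm 2 are made, some seat always admits $u$, and the loop ends after at most $k^2$ iterations.*

**Theorem 1.** *If the coordinator knows $r^*$, Algorithms 1 and 2 compute in one round a set $C$ with*

$$|C\cap G_j|\le k_j\ \ (j\in[m]),\qquad |C|\le k,\qquad \mathrm{cost}(C)\le 7r^*.$$

*Worker $i$ takes $O(m+k|P_i|)$ time and sends at most $\min\{|P_i|,km\}$ points, so at most $\min\{n,km\ell\}$ points are sent in total. The coordinator takes $O(k|\Phi|+k^2m)$ time and $O(|\Phi|+km)$ space.*

**The original coordinator.** The coordinator of Anonymous (2027) picks a maximal separated set $\Psi\subseteq\Phi$. Its network has a unit arc from the source to each $u\in\Psi$, a unit arc from $u$ to group $j$ whenever $d(u,\Phi_j)\le3r^*$, and an arc of capacity $k_j$ from group $j$ to the sink. It takes an integral maximum flow and fails if the value is below $|\Psi|$. Otherwise, for each arc $(u,j)$ carrying flow, it outputs a point of $\Phi_j$ within $3r^*$ of $u$.

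**Corollary 1.** *This coordinator never fails, returns a feasible set of cost at most $7r^*$, and can be implemented within the bounds of Theorem 1.*

**Handling unknown $r^*$.** Run Algorithm 2 with a guess $R$ in place of $r^*$. Abort if no seat admits $u$ or more than $k^2$ iterations are needed. The proof of Lemma 2 applies to every $R\ge r^*$, so these runs finish. As in (4) below, every finished run has cost at most $2r^*+5R$. The geometric search of Anonymous (2027), which starts from a positive lower bound on $r^*$ and multiplies by $1+\varepsilon/5$, therefore still gives factor $7+\varepsilon$. The case $r^*=0$ is handled by trying $R=0$ first.

**Why a matching argument remains.** Take a bipartite graph that has a perfect matching. Make its edges the points, group them by right endpoint, and set every quota to 1. Put two distinct edges at distance 1 if they share their left endpoint, and at distance 8 otherwise. Then $r^*\le1$, and every feasible set of cost at most 7 is a perfect matching. Any proof of Theorem 1 must therefore contain or import a polynomial-time perfect-matching algorithm. Here Lemma 2 does all of that work.

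## 4 CONCLUSION

Both stages of the distributed 7-approximation follow from the fact that separated points have distinct homes. Counting homes bounds the covering radius at the workers. Summing counters over homes bounds the number of iterations at the coordinator. The triangle inequality then gives the factor 7.

## REFERENCES

Anonymous. Better approximation for distributed data summarization fair k-center in the MPC model. Under review at *ICLR*, 2027.

Dimitri P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14:105–123, 1988.

Danny Z. Chen, Jian Li, Hongyu Liang, and Haitao Wang. Matroid and knapsack center problems. *Algorithmica*, 75(1):27–52, 2016.

Ashish Chiplunkar, Sagar Kale, and Sivaramakrishnan Natarajan Ramamoorthy. How to solve fair k-center in massive data models. In *ICML*, pp. 1877–1886, 2020.

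Gabrielle Demange, David Gale, and Marilda Sotomayor. Multi-item auctions. *Journal of Political Economy*, 94(4):863–872, 1986.

Ameet Gadekar, Aristides Gionis, and Suhas Thejaswi. Fair clustering for data summarization: Improved approximation algorithms and complexity insights. In *The ACM Web Conference*, pp. 4458–4469, 2025.

Teofilo F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

Longkun Guo, Zeyu Lin, Chaoqi Jia, and Chao Chen. Improved streaming algorithm for fair k-center clustering. In *AAAI*, pp. 36946–36954, 2026.

Matthew Jones, Huy Nguyen, and Thy Nguyen. Fair k-centers via maximum matching. In *ICML*, pp. 4940–4949, 2020.

Megha Khosla and Avishek Anand. A faster algorithm for cuckoo insertion and bipartite matching in large graphs. *arXiv:1611.07786*, 2016.

Matthäus Kleindessner, Pranjal Awasthi, and Jamie Morgenstern. Fair k-center clustering for data summarization. In *ICML*, pp. 3448–3457, 2019.

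Zeyu Lin, Chaoqi Jia, Longkun Guo, and Chao Chen. Parameterized and streaming algorithms for Euclidean fair k-center clustering. *arXiv:2609.06384*, 2026.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 1

Suppose $p\in P_i\cap G_j$ has $d(p,\Gamma_{i,j})>2r^*$. Then $p$ was not chosen, so $|\Gamma_{i,j}|=k$. Each chosen point was at least as far from its predecessors as $p$ was. Thus $\Gamma_{i,j}\cup\{p\}$ is a separated set of $k+1$ points, contradicting (1). ∎

### A.2 Proof of Lemma 2

Every point $u$ is admitted by its home. Indeed, its optimal center is within $r^*$ of $u$ and, by Lemma 1, within $2r^*$ of $\Phi_{g(h(u))}$. Hence every occupied seat $s$ satisfies

$$N(s)\le N(h(a_s))+1.\tag{2}$$

This holds when $a_s$ sits down, because it chose an admitting seat with least counter. While it stays, $N(s)$ is unchanged and no counter decreases.

Consider the start of an iteration with chosen point $u$, and let $S$ be the set of occupied seats. Every newcomer is more than $2r^*$ from all occupants, so $A\cup\{u\}$ is separated. By (1), its points have distinct homes, and in particular $|S|\le k-1$. Empty seats have never been taken and have counter zero. Therefore

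$$N(h(u))+\sum_{s\in S}N(h(a_s))\ \le\ \sum_{\text{all }s}N(s)\ =\ \sum_{s\in S}N(s)\ \overset{(2)}{\le}\ \sum_{s\in S}N(h(a_s))+|S|.\tag{3}$$

So $N(h(u))\le k-1$, and the seat that $u$ chooses has counter at most $k-1$. Thus no counter ever exceeds $k$. The number of iterations is the sum of the $k$ counters, which is at most $k^2$. ∎

### A.3 Proof of Theorem 1

**Feasibility and cost.** Each seat outputs at most one point, from the group of its type. So $|C\cap G_j|\le k_j$ and $|C|\le k$. Every $p\in P$ is within $2r^*$ of $\Phi$ by Lemma 1. When the loop ends, every point of $\Phi$ is within $2r^*$ of an occupant. Every occupant is within $3r^*$ of its seat's output. Hence

$$d(p,C)\le 2r^*+2r^*+3r^*=7r^*.\tag{4}$$

**Workers.** The message sizes are immediate from Algorithm 1. Splitting $P_i$ by group takes $O(m+|P_i|)$ time. If each point stores its distance to $\Gamma_{i,j}$, each of the at most $k$ steps for group $j$ takes $O(|P_i\cap G_j|)$ time.

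**Coordinator.** Scan $\Phi$ once, testing each point against $A$ in $O(k)$ time. When a point $v$ has $d(v,A)>2r^*$, seat it, and keep reseating the point just evicted until an empty seat is filled. An evicted point is a legal choice of $u$, since it is more than $2r^*$ from its evictor and from the other occupants. The net effect is to add $v$ to $A$. So the loop is over when the scan ends, and at most $k$ distinct points are ever seated.

For each of these points, compute once a nearest point in every nonempty $\Phi_j$, using $O(|\Phi|+m)$ time and $O(m)$ space. Use the seats of each type in cyclic order, so that the next one always has the least counter of its type. An iteration then takes $O(m)$ time. By Lemma 2 the total time is $O(k|\Phi|+k^2m)$, and the space is $O(|\Phi|+km)$. ∎

### A.4 Proof of Corollary 1

Given $\Psi$, run Algorithm 2, choosing $u\in\Psi\setminus A$ as long as possible. These choices are legal because $\Psi$ is separated, and by Lemma 2 we reach $A=\Psi$. Routing one unit through each occupant to the type of its seat gives an integral flow that saturates all source arcs. So every maximum flow has value $|\Psi|$.

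An integral flow of this value gives each $u\in\Psi$ an output within $3r^*$ and uses group $j$ at most $k_j$ times. Since $\Psi$ is maximal, it covers $\Phi$ within $2r^*$, and (4) applies. Finally, the scan in A.3 produces a maximal separated set, such a flow and its outputs within the stated bounds. ∎
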